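# The Price of Local Certificates for Reachability in Unknown MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A *ranking supermartingale (RSM)* proves that a policy reaches its target almost surely, and it bounds the expected time to get there. Recent work learns an RSM from samples when every nonzero transition probability is at least a known $p$. We ask whether this proof is harder to learn than the bound it proves. It is. With $n$ states, bounding the expected hitting time within a constant factor takes $\Theta(n^2/p)$ samples, while an RSM of the same quality takes $\Theta(n^3\log n/p)$. On the smaller budget, no learner can guarantee an RSM within a factor $\exp(o(\sqrt{n\log n}))$ of the truth.

The cause is *locality*: each RSM inequality reads a single row of the transition kernel. We determine the cost of proof rules whose conditions may read $k$ rows. With few conditions and high confidence, the best saving is a factor $k$, attained by an explicit determinant certificate. With arbitrarily many conditions, the best saving is $k^2$ up to logarithms, until the gap closes at $k\approx\sqrt n$.

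## 1 Introduction

A controller deployed in a stochastic environment often has to be verified without a model of that environment. The verifier faces an *unknown Markov decision process* (MDP), whose transitions it can only sample. Akshay, Bansal, and Mahla (2026) asked whether a *certificate* of almost-sure reachability can be learned in this setting. Their certificate is a ranking supermartingale. Given a lower bound on the nonzero probabilities, they learn one with a budget exponential in the distance to the target.

An RSM also makes a quantitative claim, since its value at the initial state bounds the expected hitting time. The same claim could be made by a plain confidence bound, with no certificate attached. This raises our question. *Does learning the proof take more samples than learning the fact?*

When the kernel is known there is no difference, because the hitting-time function is itself the best RSM. Under sampling the two tasks separate. Errors made at different states largely cancel in an estimate. An RSM needs a safety margin at every state, and these margins accumulate. We show that no choice of RSM and no adaptive sampling scheme avoids this loss.

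One may then hope for a better proof rule, such as multi-step induction, whose conditions pool several states. We treat all such rules together by counting how many rows of the kernel each condition reads.

**Our Results.** The policy is fixed, and there are $n$ non-target states. Nonzero probabilities are at least $p$. The certified bound must be within a factor $e^\gamma$ of the truth with probability $1-\delta$. Section 5 gives the parameter ranges.

1. **RSMs cost more than their conclusions.** An RSM takes $\Theta\big(n^3\log(n/\delta)/(p\gamma^2)\big)$ samples. The bare bound takes $\Theta\big(n^2\log(1/\delta)/(p\gamma^2)\big)$.
2. **Few conditions save a factor $k$.** Certificates with $m$ conditions reading $k$ rows each take $\Theta\big(n^3\log(1/\delta)/(kp\gamma^2)\big)$ samples when $\lceil n/k\rceil\le m\le\delta^{-1/4}$.
3. **Many conditions save a factor $k^2$.** With no limit on $m$, the cost is $n^3/\big(p\gamma^2\min\{k^2,n\}\big)$, up to a factor $O(\log^3(n/\delta))$.

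Section 3 proves the lower bounds, which hold even if the transition graph is known. Section 4 proves the upper bounds, which do not need the graph.

**Related Work.** RSMs are a standard tool in probabilistic verification (Chakarov and Sankaranarayanan 2013). The closest work is that of Akshay et al. (2026), who ask only for validity and prove no lower bound when $p$ is known.

Multiplicative perturbation bounds for Markov chains are classical (O'Cinneide 1993; Solan 2003) and have been applied to learning chains (Daca et al. 2016; Bazille et al. 2020). Our RSM upper bound simply combines them with interval models (Givan, Leach, and Dean 2000). The main contributions here are the lower bounds and the two less local certificates. Sharp rates for policy learning (Chen et al. 2023; Zurek and Chen 2026) involve a hitting time, horizon, span, or diameter. Our rates do not, although the hitting time can be as large as $p^{-n}$.

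Statistical model checking usually builds one confidence set per state–action pair (Ashok, Křetínský, and Weininger 2019; Meggendorfer, Weininger, and Wienhöft 2024). Kueffner et al. (2026) start from a global likelihood test and localize it for tractability. Osband and Van Roy (2017) explained how such sets make optimistic algorithms conservative, by adding errors that would otherwise cancel. We prove a loss of this kind for every learner and quantify it at every degree of locality. A price of locality measured in proof bits appears in distributed certification (Feuilloley and Hirvonen 2018).

Two ideas come from circuit complexity. The $k^2$ lower bound uses Boppana's (1997) sensitivity argument for bounded-width formulas. The matching construction adapts the random clauses used to approximate majority (Ajtai 1983; O'Donnell and Wimmer 2007).

## 2 Preliminaries

Fixing a memoryless policy turns a finite MDP into a Markov chain. We merge the targets into an absorbing state $0$, call the other states $[n]=\{1,\dots,n\}$, and start at state $1$. A *kernel* is then an $n\times(n+1)$ row-stochastic matrix $Q$. Let $h_Q(s)$ be the expected time to reach $0$ from $s$, and write $h(Q)=h_Q(1)$.

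The unknown kernel $P$ belongs to $\mathcal P(n,p)$, the class of kernels whose nonzero entries are at least $p$ and in which every state can reach $0$. A learner knows $n$ and $p$. It may query any state $s$ and receive an independent sample from $P(s,\cdot)$. Queries may be adaptive and randomized. Our lower bounds therefore also cover learners that can only step and reset. Logarithms are natural.

**Definition 1 (RSM).** A function $V:\{0,\dots,n\}\to[0,\infty)$ is an RSM for $P$ if
$$V(s)\ge 1+\sum_y P(s,y)V(y)\qquad\text{for all }s\in[n].$$

Any positive decrease can be rescaled to $1$. Iterating the inequality gives $h_P\le V$. An RSM thus consists of $n$ conditions, each on one row, that together imply a bound. We keep only this structure.

**Definition 2 (Local certificate).** A *$k$-local certificate* is a number $B$ together with conditions $C_1,\dots,C_m$. Each condition is a set of kernels, and membership in it is determined by at most $k$ rows. Write $R=\bigcap_jC_j$. The certificate is *$\gamma$-correct for $P$* if it is

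- *valid:* $P\in R$;
- *sound:* $h(Q)\le B$ for every $Q\in R\cap\mathcal P(n,p)$;
- *tight:* $B\le e^\gamma h(P)$.

A learner *succeeds with $N$ samples* if, for every $P\in\mathcal P(n,p)$, it makes at most $N$ queries and outputs a $\gamma$-correct certificate with probability at least $1-\delta$.

The conditions, and the rows they read, may depend on the data. An RSM is a $1$-local certificate with $B=V(1)$. So is an interval model with its worst-case hitting time. A *bare bound* is the $n$-local certificate with the single condition $h(Q)\le B$.

## 3 Lower Bounds for Local Certificates

The aim of this section is to show that locality costs samples. One family of chains suffices.

**Definition 3 (Ladder).** Let $p\le1/4$, $\Delta\in(0,1]$, and $\theta\in\{0,1\}^n$. Put $q_s=p(1+\Delta)$ if $\theta_s=0$, and $q_s=p$ if $\theta_s=1$. In the kernel $P_\theta\in\mathcal P(n,p)$, state $s$ advances with probability $q_s$ and otherwise returns to state $1$. Advancing leads to $s+1$, or to the target if $s=n$.

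We identify $\theta$ with $P_\theta$. Changing $\theta_s$ from $0$ to $1$ is called *slowing* state $s$.

**Lemma 1.** Slowing $Y$ states multiplies $h(P_\theta)$ by at least $e^{Y\Delta/3}$.

*Proof.* Let $u_s$ be the expected time from state $1$ until the chain first advances from $s$. Then $u_0=0$ and $u_s=(u_{s-1}+1)/q_s$, so
$$h(P_\theta)=\sum_{i=1}^n\prod_{s=i}^n q_s^{-1}.$$
Since every $q_s\le1/2$, the first term is at least half the sum. Slowing one state multiplies that term by $1+\Delta$ and decreases no other. The sum grows by a factor of at least $1+\Delta/2\ge e^{\Delta/3}$. ∎

A learner with a small budget must sometimes commit to a certificate while many states could still be slow.

**Lemma 2.** Let $\ell\ge1$, and suppose a learner succeeds with $N\le \ell n/(300p\Delta^2)$ samples. Then there are an output of the learner and a product distribution $\mu$ on $\{0,1\}^n$, with log-odds $L_s=\log\frac{\mu(\theta_s=0)}{\mu(\theta_s=1)}$, such that

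1. the output is $\gamma$-correct for $\theta\sim\mu$ with probability at least $1-4\delta$;
2. $\sum_{s:L_s\le\ell}\mu(\theta_s=0)\ge n/8$.

*Proof sketch.* Take $\mu$ to be a posterior under the uniform prior. One query changes one log-odds by an amount whose mean and second moment are $O(p\Delta^2)$, so few of them reach $\ell$. Appendix A gives the full proof.

We can now state the lower bounds.

**Theorem 1.** There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $p\le1/4$, $\delta\le1/100$, and $1\le k\le n$. Suppose a learner of $k$-local certificates succeeds with $N$ samples.

(a) If $k=1$ and $0<\gamma\le n/100$, then
$$N\ge c\,\frac{n^3\log(n/\delta)}{p\gamma^2}.$$

(b) If $0<\gamma\le1$ and its certificates have at most $\delta^{-1/4}$ conditions, then
$$N\ge c\,\frac{n^3\log(1/\delta)}{kp\gamma^2}.$$

(c) If $0<\gamma\le1$, then, for any number of conditions,
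$$N\ge c\,\frac{n^2}{p\gamma^2}\Big(\frac n{k^2}+\log\frac1\delta\Big).$$

*Proof.* We slow many states without violating any condition, which contradicts tightness. The common argument comes first.

In each case we will choose $\ell\ge1$ and $\beta\in[1/(3\sqrt n),1]$, with $\beta=1$ in (a). Set $\Delta=100\gamma/(\beta n)$, which is at most $1$ for large $n_0$. We claim that
$$N>\frac{\ell n}{300p\Delta^2}=\frac{\ell\beta^2n^3}{3\cdot10^6\,p\gamma^2}.\tag{1}$$

Suppose not, and take the certificate and $\mu$ of Lemma 2. In particular $\mu(R)\ge1-4\delta$. Let $I$ be the set $\{s:L_s\le\ell\}$ with at most $n/16$ states removed. States are removed only in case (a).

Draw $\theta\sim\mu$. Form $\theta'$ by slowing each $s\in I$ with $\theta_s=0$ independently with probability $\beta$. The number $Y$ of slowed states is a sum of independent Bernoulli variables, with mean at least $\beta n/16\ge\sqrt n/48$. For large $n_0$, Chebyshev's inequality gives $\Pr[Y<\beta n/32]\le0.1$. We show below that
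$$\Pr[\theta'\notin R]\le0.8.\tag{2}$$

Since $4\delta+0.1+0.8<1$, there is an outcome in which the certificate is $\gamma$-correct for $\theta$, $\theta'\in R$, and $Y\ge\beta n/32$. Soundness and tightness give $h(P_{\theta'})\le B\le e^\gamma h(P_\theta)$. But $Y\Delta/3\ge100\gamma/96$, contradicting Lemma 1. It remains to choose $\ell,\beta$ and prove (2).

*Case (a).* Take $\ell=\frac12\log(n/\delta)$ and $\beta=1$. On the ladder family, $R$ is a subcube. Let $I_0$ consist of the states with $L_s\le\ell$ at which $R$ forces $\theta_s=0$. Then
$$1-4\delta\le(1+e^{-\ell})^{-|I_0|}\le(1+|I_0|e^{-\ell})^{-1},$$
so $|I_0|\le5\sqrt{n\delta}\le n/16$. Remove $I_0$ when forming $I$. Now $\theta\in R$ implies $\theta'\in R$, which proves (2).

*Case (b).* Put $y=\log(1/\delta)/(12k)$. Take $(\ell,\beta)=(1,\sqrt{y/e})$ if $y\le e$, and $(\ell,\beta)=(y-1,1)$ otherwise. In both cases
$$\beta\ge\frac1{3\sqrt n},\qquad \ell\beta^2\ge\frac ye,\qquad 1+\beta^2e^\ell\le e^y.$$

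The law $\mu'$ of $\theta'$ is a product. The likelihood ratio $\mu'_s/\mu_s$ has second moment under $\mu_s$ equal to $1+\beta^2e^{L_s}$ for $s\in I$, and to $1$ otherwise. Cauchy–Schwarz on the rows read by $C_j$ gives
$$\Pr[\theta'\notin C_j]\le\sqrt{4\delta\,e^{ky}}=2\delta^{11/24}.$$
Summing over the conditions gives at most $2\delta^{5/24}<0.8$.

*Case (c).* Merging all conditions into one and applying (b) with $k=n$ gives the $\log(1/\delta)$ term. This term dominates if $k>\sqrt n$. For $k\le\sqrt n$, take $\ell=1$ and $\beta=1-e^{-1/k}\ge1/(2k)$.

Generate $\theta'$ in continuous time, slowing each eligible state at rate $1$ until time $1/k$. Let $\mu_t$ be the law at time $t$, and put $f(t)=1-\mu_t(R)$. For $x\in\{0,1\}^n$ with $x_s=1$, let $x^{-s}$ be $x$ with that coordinate set to $0$. Counting only the flow out of $R$,
$$f'(t)\le\sum_{x\notin R}\ \sum_{\substack{s\in I:\ x_s=1,\\ x^{-s}\in R}}\mu_t(x^{-s}).$$

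Slowing only lowers the log-odds, so $\mu_t(x^{-s})\le e\,\mu_t(x)$. Each $x\notin R$ violates some condition, and every $s$ in the inner sum must be a row that this condition reads. Hence $f'\le ekf$, and $f(1/k)\le4\delta e^e<0.8$. Now (1) gives the $n/k^2$ term. Averaging the two bounds proves (c). ∎

Solving (a) for $\gamma$ gives the following.

**Corollary 1.** At confidence $0.99$, a learner with $O(n^2/p)$ samples cannot guarantee an RSM with $V(1)\le\exp(o(\sqrt{n\log n}))\,h(P)$.

Theorem 3 will show that a budget of this order determines $h(P)$ to within one percent.

**Remark 1.** The proof uses locality only within the ladder family. There, a $j$-step drift condition at $s$ reads only the rows $s,\dots,s+j-1$ and $1,\dots,j-1$. Theorem 1 therefore applies to $j$-step induction (Batz et al. 2021) with $k=\min\{2j,n\}$.

**Remark 2.** The separation does not need exponential hitting times. Take a line of $3n$ states. State $s$ advances with probability $q_s$, retreats with probability $p$ if $s>1$, and otherwise stays. Let $q_s$ be as in Definition 3 on the middle $n$ states, and $p$ elsewhere. Then
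$$h=\frac1p\sum_{i\le j}\prod_{s=i}^j\frac p{q_s}\le\frac{9n^2}p.$$
For $\Delta\le1/n$, each product lies in $[1/e,1]$, and at least $n^2$ of them contain any given middle state. Lemma 1 thus holds with $30$ in place of $3$. The proof of Lemma 2 applies with its constant $\kappa$ doubled. Taking $\Delta=1000\gamma/n$ proves (a) on these chains for $\gamma\le10^{-3}$.

## 4 Learning Local Certificates

We now match the three parts of Theorem 1. We first show that errors cancel in the learned model. We then learn an RSM, a block certificate, and a certificate with overlapping conditions.

Each learner queries every state $M$ times and forms the empirical kernel $\hat P$. Write $\nu=pM$ and $\hat h=h(\hat P)$, and assume $\delta\le1/2$. On all the success events below, $\hat P$ has the same support as $P$. If a construction is undefined, the learner outputs anything. Products, quotients, and powers of matrices with a common support are taken entrywise on that support.

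### 4.1 Cancellation in the Learned Model

For a nonnegative $n\times(n+1)$ matrix $W$, define the $n\times n$ matrix
$$\mathcal L(W)_{st}=\mathbf 1_{s=t}\sum_{y=0}^nW(s,y)-W(s,t),$$
and put
$$Z(W)=\det\mathcal L(W),\qquad F(W)=\sum_{j=1}^n\operatorname{adj}(\mathcal L(W))_{1j}.$$
If every state of a kernel $Q$ can reach $0$, Cramer's rule gives $h(Q)=F(Q)/Z(Q)$.

We use the all-minors matrix-tree theorem (Chaiken 1982). Give a directed forest on $\{0,\dots,n\}$ the product of its edge weights under $W$. The theorem says that $Z(W)$ is the total weight of the spanning trees directed toward $0$. It also says that $\operatorname{adj}(\mathcal L(W))_{1j}$ is the total weight of the spanning forests with two trees, directed toward $0$ and $j$, in which $1$ lies in the tree of $j$.

**Definition 4.** A *row polynomial* is a polynomial in the entries of $W$ with nonnegative coefficients, in which every monomial has degree at most one in each row.

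Both $F$ and $Z$ are row polynomials. If $G$ is a row polynomial, $G(W)>0$, and $W'$ has the support of $W$, then
$$\frac{G(W')}{G(W)}=\mathbb E_\omega\prod_{(s,y)\in\omega}\frac{W'(s,y)}{W(s,y)},\tag{3}$$
where the monomial $\omega$ is drawn in proportion to its contribution to $G(W)$.

Let $\mathcal B_\rho$ be the set of kernels $Q$ with $e^{-\rho}\hat P\le Q\le e^\rho\hat P$.

**Lemma 3.** If $0<\rho\le1$ and $\nu\ge12\rho^{-2}\log(4n^2/\delta)$, then $P\in\mathcal B_\rho$ with probability at least $1-\delta$.

*Proof.* By the Chernoff bound, a nonzero entry has $|\hat P/P-1|>\rho/2$ with probability at most $2e^{-\nu\rho^2/12}$. There are at most $2n^2$ entries, and $[1-\rho/2,1+\rho/2]\subseteq[e^{-\rho},e^\rho]$. ∎

Entrywise errors of size $\rho$ can change $\log G$ by $n\rho$. The next lemma shows that independent sampling errors change it far less. For $a\in\mathbb Z^n$, let $P^{[a]}$ be the matrix whose row $s$ is that of $P\cdot(\hat P/P)^{a_s}$.

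**Lemma 4.** Let $G$ be a row polynomial with $G(P)>0$. Let $0<\varepsilon\le1$ and $A\ge\max\{n,\sum_sa_s^2\}$. If $\nu\ge56A\varepsilon^{-2}\log(4/\delta)$, then with probability at least $1-\delta$ the kernel $\hat P$ has the support of $P$ and
$$e^{-\varepsilon}\le G(P^{[a]})/G(P)\le e^\varepsilon.$$

*Proof sketch.* By (3) and Jensen's inequality, both positive and negative moments of the ratio are controlled by those of single monomials. The factors of a monomial come from different rows and are independent. Appendix A gives the full proof.

### 4.2 A Tight RSM

**Theorem 2.** For $0<\gamma\le n$, a $\gamma$-correct RSM can be learned with $O\big(n^3\log(n/\delta)/(p\gamma^2)\big)$ samples.

*Proof.* We use the slowest kernel consistent with the data. Take $\rho=\gamma/(4n)$ in Lemma 3, and assume $P\in\mathcal B_\rho$. All kernels in this compact set have the support of $P$. Hence $\sum_sh_Q(s)$ is continuous on it and has a maximizer $Q^*$. Output $V=h_{Q^*}$.

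Suppose $V$ violates the RSM inequality for $P$ at $s$. Replace row $s$ of $Q^*$ by that of $P$, obtaining $Q'\in\mathcal B_\rho$. On $[n]$, the vector $d=1+Q'V-V$ is nonnegative, with $d(s)>0$. The difference $h_{Q'}-V$ is the expected total of $d$ along a run of $Q'$, so it is at least $d$. This contradicts maximality.

Finally, the entries of $Q^*/P$ lie in $[e^{-2\rho},e^{2\rho}]$. Applying (3) to $F$ and $Z$ gives $V(1)\le e^{4n\rho}h(P)=e^\gamma h(P)$. ∎

In particular, the exponential dependence on distance in Akshay et al. (2026) is not needed in this query model.

### 4.3 The Block Certificate

To benefit from cancellation, we need a transfer inequality that keeps the signs of the errors. For $W$ with the support of $\hat P$, define
$$U(W)=\hat h\cdot\frac{F(W)}{F(\hat P)}\cdot\frac{Z(\hat P^2/W)}{Z(\hat P)}.$$

**Lemma 5.** Suppose $Z(\hat P)>0$. Every kernel $Q$ with the support of $\hat P$ satisfies $h(Q)\le U(Q)$.

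*Proof.* Cauchy–Schwarz over monomials gives $Z(\hat P)^2\le Z(Q)\,Z(\hat P^2/Q)$. Substitute this into $h(Q)=F(Q)/Z(Q)$. ∎

Partition $[n]$ into $b=\lceil n/k\rceil$ blocks of size at most $k$. Let $Q_j^\pm$ agree with $\hat P\cdot(Q/\hat P)^{\pm b}$ on the rows of block $j$, and with $\hat P$ elsewhere.

**Definition 5 (Block certificate).** Given $\varepsilon>0$, set $B=e^{4\varepsilon}\hat h$. Condition $C_j$ requires that $Q$ have the support of $\hat P$ on block $j$, and that
$$F(Q_j^+)\le e^{2\varepsilon}F(\hat P),\qquad Z(Q_j^-)\le e^{2\varepsilon}Z(\hat P).$$

Each condition reads at most $k$ rows of $Q$ and is evaluated by computing determinants.

**Theorem 3.** For $0<\gamma\le1$ and $\varepsilon=\gamma/6$, the block certificate is $\gamma$-correct with probability at least $1-\delta$ after
$$O\Big(\frac{n^3}{kp\gamma^2}\log\frac n{k\delta}\Big)$$
samples.

*Proof.* Soundness follows from Hölder's inequality, and validity from cancellation.

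The entrywise geometric mean of $Q_1^+,\dots,Q_b^+$ is $Q$. That of $Q_1^-,\dots,Q_b^-$ is $\hat P^2/Q$. Hölder's inequality over monomials therefore gives
$$F(Q)\le\prod_jF(Q_j^+)^{1/b},\qquad Z(\hat P^2/Q)\le\prod_jZ(Q_j^-)^{1/b}.$$
If $Q$ meets every condition, Lemma 5 yields $h(Q)\le U(Q)\le e^{4\varepsilon}\hat h=B$.

For the true kernel, $P_j^\pm=P^{[a]}$, where $a_s=1\mp b$ on block $j$ and $a_s=1$ elsewhere. Thus
$$\sum_sa_s^2\le n+k(b+1)^2\le10n^2/k.$$
Apply Lemma 4, with $A=10n^2/k$ and failure probability $\delta/(2b+2)$, to each of $F(P_j^+)$, $Z(P_j^-)$, $F(\hat P)$, and $Z(\hat P)$. This uses the stated number of samples.

On the resulting event, $F(P_j^+)\le e^\varepsilon F(P)\le e^{2\varepsilon}F(\hat P)$, and likewise for $Z$. So the certificate is valid. Also $\hat h\le e^{2\varepsilon}h(P)$, so $B\le e^\gamma h(P)$. ∎

Taking $k=n$ gives a bare bound from $O\big(n^2\log(1/\delta)/(p\gamma^2)\big)$ samples.

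### 4.4 Overlapping Conditions

Blocks save a factor $k$, while Theorem 1(c) leaves room for $k^2$. We attain the larger saving by replacing one global inequality with many random local prohibitions.

**Lemma 6.** Let $X=X_1\times\dots\times X_n$ have at most $\Gamma$ elements. Let
$$\Phi(x)=\mathbb E_\omega\prod_s\varphi_{\omega,s}(x_s),\qquad\text{with all }\varphi_{\omega,s}(x_s)\in[e^{-\sigma},1].$$
Let $u\ge e^{-n\sigma}$ and $\varepsilon>0$. Put $r=\big\lceil\varepsilon^{-1}\log\big(\tfrac2\delta\log\tfrac\Gamma\delta\big)\big\rceil$, and suppose $k\ge2nr\sigma$. There is a random family of conditions on $X$, each reading at most $k$ coordinates, for which each of the following holds with probability at least $1-\delta$:

1. any given $x$ with $\Phi(x)\le u$ meets all the conditions;
2. every $x$ that meets all the conditions has $\Phi(x)\le e^\varepsilon u$;
3. there are at most $e^{k/2}$ conditions.

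*Proof.* We build a random local set that contains $x$ with probability close to $\Phi(x)^r$, and forbid many copies of it.

Using $r$ independent copies of $\omega$, write $\Phi(x)^r=\mathbb E\prod_s\psi_s(x_s)$, where the random functions $\psi_s$ take values in $[e^{-r\sigma},1]$. Draw independent uniform variables $\xi_s\in[0,1]$ and set
$$D=\{x:\xi_s\le\psi_s(x_s)\text{ for all }s\}.$$
Then $\Pr[x\in D]=\Phi(x)^r$. Membership in $D$ depends only on the coordinates in $K=\{s:\xi_s>e^{-r\sigma}\}$.

Given $\psi$ and the event $x\in D$, the variable $\xi_s$ is uniform on $[0,\psi_s(x_s)]$. So $s\in K$ has conditional probability at most $1-e^{-r\sigma}\le r\sigma$. Markov's inequality gives $\Pr[|K|>k\mid x\in D]\le1/2$. Let $D'=D$ if $|K|\le k$, and $D'=\emptyset$ otherwise. Then
$$\tfrac12\Phi(x)^r\le\Pr[x\in D']\le\Phi(x)^r.$$

Draw a Poisson number of independent copies of $D'$, with mean $\delta/u^r$. For each copy impose the condition $x\notin D'$.

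A point with $\Phi(x)\le u$ lies in at most $\delta$ copies on average, which proves 1. A point with $\Phi(x)>e^\varepsilon u$ avoids all copies with probability at most $\exp(-\delta e^{\varepsilon r}/2)\le\delta/\Gamma$, and a union bound proves 2. The mean number of copies is at most $\delta e^{nr\sigma}\le\delta e^{k/2}$, which proves 3. ∎

**Theorem 4.** For $0<\gamma\le1$ and $1\le k\le n$, a $\gamma$-correct $k$-local certificate with at most $n+e^{k/2}$ conditions can be learned with
$$O\Big(\frac{n^2}{p\gamma^2}\Big(\frac{n\log^3(n/\delta)}{k^2}+\log\frac1\delta\Big)\Big)$$
samples.

*Proof.* We apply Lemma 6 to $U$ on a finite grid around $\hat P$. Set
$$\varepsilon=\frac\gamma8,\quad\delta'=\frac\delta7,\quad\Gamma=(2n+1)^{n(n+1)},\quad\Lambda=1+\log\Big(\frac2{\delta'}\log\frac\Gamma{\delta'}\Big).$$
Then $\Lambda=O(\log(n/\delta))$. If $k<8\Lambda$, Theorem 2 already gives the claim. Otherwise let $J=\lfloor k/(8\Lambda)\rfloor\ge k/(16\Lambda)$ and $\rho=J\varepsilon/n$.

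*Sampling.* Apply Lemma 3 with radius $\rho$. Apply Lemma 4, with $A=4n$, to $F(\hat P)$, $Z(\hat P)$, and $Z(\hat P^2/P)$. Allow failure probability $\delta'$ each time. The stated budget suffices, and with probability at least $1-4\delta'$,
$$P\in\mathcal B_\rho,\qquad\hat h\le e^{2\varepsilon}h(P),\qquad U(P)\le e^{3\varepsilon}\hat h.$$
Condition on such a sample.

*Rounding.* Let $X$ consist of the matrices with entries $\hat P(s,y)e^{j_{sy}\varepsilon/n}$, for integers $|j_{sy}|\le J$. This is a product over rows, and $|X|\le\Gamma$. For $Q\in\mathcal B_\rho$, let $\lfloor Q\rfloor\in X$ be its entrywise rounding down. By (3), rounding multiplies the $F$ factor of $U$ by a number in $[e^{-\varepsilon},1]$, and the $Z$ factor by a number in $[1,e^\varepsilon]$. Thus $U(\lfloor Q\rfloor)$ and $U(Q)$ are within a factor $e^\varepsilon$.

*Localizing.* By (3), $U/\hat h$ is on $X$ an average of products with one factor per row, each in $[e^{-2\rho},e^{2\rho}]$. Hence $\Phi=e^{-2n\rho}U/\hat h$ has the form required by Lemma 6, with $\sigma=4\rho$. Apply that lemma with $u=e^{4\varepsilon-2n\rho}$ and failure probability $\delta'$. Its hypothesis on $k$ holds because
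$$2nr\sigma=8Jr\varepsilon\le8J\Lambda\le k.$$

*The certificate.* Use $n$ one-row conditions to require $Q\in\mathcal B_\rho$. Add the conditions of Lemma 6, applied to $\lfloor Q\rfloor$. Such a condition is deemed to fail if a row it reads lies outside the box. Set $B=e^{6\varepsilon}\hat h$.

Since $U(\lfloor P\rfloor)\le e^{4\varepsilon}\hat h$, part 1 gives validity. By part 2 and Lemma 5, every accepted kernel has
$$h(Q)\le U(Q)\le e^\varepsilon U(\lfloor Q\rfloor)\le e^{6\varepsilon}\hat h=B.$$
Finally $B\le e^{8\varepsilon}h(P)=e^\gamma h(P)$, and part 3 bounds the number of conditions. The total failure probability is at most $7\delta'=\delta$. ∎

## 5 Comparison of Proof Rules

Table 1 combines Theorems 1–4 for $n\ge n_0$, $p\le1/4$, $\delta\le1/100$, and $0<\gamma\le1$. Its first row holds for all $0<\gamma\le n/100$.

| Object learned | Samples, in units of $1/(p\gamma^2)$ |
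|---|---|
| RSM, or the best $1$-local certificate | $\Theta(n^3\log(n/\delta))$ |
| $k$-local, at most $m$ conditions, $\lceil n/k\rceil\le m\le\delta^{-1/4}$ | $\Theta(n^3\log(1/\delta)/k)$ |
| $k$-local, any number of conditions | $n^3/k^2+n^2\log(1/\delta)$, up to constants and a factor $\log^3(n/\delta)$ in the first term |
| Bare bound | $\Theta(n^2\log(1/\delta))$ |

*Table 1: Minimax cost of certifying the expected hitting time within a factor $e^\gamma$.*

**Observations.** RSMs are optimal among rules that read one row at a time. Sharper per-state confidence sets therefore cannot improve the worst-case order. For rules with polynomially many conditions, at a sufficiently small inverse-polynomial $\delta$, matching the bare bound requires conditions that read $\Omega(n)$ rows. With unrestricted conditions, $O(\sqrt n\log^{3/2}(n/\delta))$ rows suffice, and $\Omega(\sqrt{n/\log(1/\delta)})$ are necessary.

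Theorem 4 is a statement about information only. Its certificate can be exponentially large, and we do not claim that its soundness can be checked efficiently.

## 6 Conclusion

In an unknown MDP, a tight RSM costs about $n$ times as many samples as the bound it certifies. Every proof rule that reasons one state at a time pays this price, and wider conditions recover it at the rates in Table 1. Two questions remain open: the exact logarithmic factor in Theorem 4, and whether polynomially many conditions can save substantially more than a factor $k$ when $\delta$ is constant.

## A Omitted Proofs

### A.1 Proofs from Section 3

*Proof of Lemma 2.* Draw $\theta$ uniformly and run the learner. Let the transcript include the learner's random choices, so that it determines the output.

Each observation contributes a likelihood factor that depends on one coordinate of $\theta$. Given the past, the choice of query does not depend on $\theta$. The posterior $\mu$ is therefore a product, and $L_s$ is the sum of the log-likelihood ratios of the observations at $s$.

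Put $\kappa=3p\Delta^2$ and condition on $\theta$. An advance has probability at most $2p$ and changes $L_s$ by $\log(1+\Delta)\le\Delta$. A return changes it in absolute value by
$$\log\frac{1-p}{1-p(1+\Delta)}\le2p\Delta.$$
The second moment of an increment is thus at most $2p\Delta^2+4p^2\Delta^2\le\kappa$. The absolute value of its mean is a Kullback–Leibler divergence between the two possible rows. This is at most the corresponding $\chi^2$ divergence, and hence at most $(p\Delta)^2/(p(1-p))\le\kappa$.

Let $N_s$ count the queries at $s$. Splitting $L_s$ into its drift and a martingale, and averaging over $\theta$, gives
$$\mathbb E|L_s|\le\kappa\,\mathbb EN_s+\sqrt{\kappa\,\mathbb EN_s}.$$
Since $\kappa N\le\ell n/100$ and $\ell\ge1$, Cauchy–Schwarz yields
$$\sum_s\mathbb E|L_s|\le\kappa N+\sqrt{n\kappa N}\le0.11\,\ell n.$$

So on average at most $0.11n$ states have $L_s>\ell$. Also $\mathbb E\sum_s\mu(\theta_s=0)=n/2$. The sum $z$ in part 2 of the lemma therefore has $\mathbb Ez\ge0.39n$.

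Let $\eta$ be the posterior probability that the output is not $\gamma$-correct. Then $\mathbb E\eta\le\delta$, so $\Pr[\eta>4\delta]\le1/4$. Since $z\le n$,
$$\mathbb E[z\,\mathbf 1_{\eta\le4\delta}]\ge0.14n>n/8.$$
Some transcript thus has both $\eta\le4\delta$ and $z\ge n/8$. ∎

### A.2 Proofs from Section 4

*Proof of Lemma 4.* We first bound the moments of one entry. Let $q=P(s,y)\ge p$ and $x=\hat P(s,y)/q$. We claim that for $1\le|t|\le\nu/12$,
$$\mathbb E\big[x^t\,\mathbf 1_{|x-1|\le1/2}\big]\le e^{14t^2/\nu}.\tag{4}$$

Put $S=(x-1)^2\mathbf 1_{|x-1|\le1/2}$. When $|x-1|\le1/2$ we have $|\log x-(x-1)|\le S$, and so $x^t\le e^{t(x-1)+|t|S}$.

The binomial moment generating function, together with $e^v-1-v\le v^2$ for $|v|\le1$, gives
$$\mathbb Ee^{2t(x-1)}\le e^{4t^2/\nu}.$$
The Chernoff bound gives $\Pr[S>v]\le2e^{-\nu v/3}$ for all $v>0$. Integrating this tail,
$$\mathbb Ee^{2|t|S}\le1+\frac{4|t|}{\nu/3-2|t|}\le e^{24|t|/\nu}.$$
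Cauchy–Schwarz bounds the left side of (4) by $e^{(2t^2+12|t|)/\nu}$, proving the claim. It also holds trivially for $t=0$.

Let $\mathcal E$ be the event that $|\hat P/P-1|\le1/2$ at every nonzero entry of $P$. On $\mathcal E$ the supports agree. Since $\nu/12\ge4n\log(4/\delta)$,
$$\Pr[\mathcal E^c]\le4n^2e^{-\nu/12}\le\delta/2.$$

Put $\lambda=\varepsilon\nu/(28A)$. Then $\lambda\ge1$ and $\lambda|a_s|\le\lambda A\le\nu/12$. Each $a_s$ is an integer, so (4) applies with $t=\pm\lambda a_s$.

Both functions $z\mapsto z^{\pm\lambda}$ are convex on $(0,\infty)$. Apply Jensen's inequality to (3) with $W=P$, where the law of $\omega$ does not depend on the sample. Independence of the rows and (4) then give
$$\mathbb E\Big[\Big(\frac{G(P^{[a]})}{G(P)}\Big)^{\pm\lambda}\mathbf 1_{\mathcal E}\Big]\le e^{14\lambda^2A/\nu}=e^{\lambda\varepsilon/2}.$$

By Markov's inequality, the probability that $\mathcal E$ holds and the ratio lies outside $[e^{-\varepsilon},e^\varepsilon]$ is at most
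$$2e^{-\lambda\varepsilon/2}=2e^{-\varepsilon^2\nu/(56A)}\le\delta/2.$$
Adding $\Pr[\mathcal E^c]$ completes the proof. ∎
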